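\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Level curvatures at the soft edge of the GUE:\\ a short proof by Lagrange interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The curvature of an energy level is its second-order response to a perturbation. Fyodorov (2011) found the limiting curvature distribution for GUE levels at a point $2+\zeta N^{-2/3}$ of the soft edge, with $\zeta$ fixed. His derivation uses a determinantal formula for ratios of characteristic polynomials, the edge asymptotics of Cauchy transforms, and the inversion of a limiting characteristic function. We give a short self-contained proof that needs none of these. Up to a factor close to a constant, the curvature is a weighted sum of exponential variables. Lagrange interpolation gives the exact density of this sum in any unitarily invariant ensemble with finite moments, and for the GUE the edge limit follows by dominated convergence. The Gaussian approximation of eigenvectors, assumed in the original work, is not needed: convergence in distribution is proved for all deterministic Hermitian perturbations whose traceless part $W_0\neq0$ satisfies $N\Tr W_0^4/(\Tr W_0^2)^2=o(N^{1/3})$.
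\end{abstract}

\section{Introduction}

Let $H=U\,\mathrm{diag}(\lambda_1,\dots,\lambda_N)\,U^\dagger$, $N\ge2$, be a unitarily invariant random matrix. Thus $U$ is Haar distributed and independent of the eigenvalues, whose joint density is proportional to
\begin{equation}\label{jpd}
\Delta(\lambda_1,\dots,\lambda_N)^2\prod_{n=1}^N w(\lambda_n).
\end{equation}
Here $\Delta$ is the Vandermonde determinant, and the weight $w=e^{-NV/2}$ is assumed to have finite moments of all orders. The Gaussian Unitary Ensemble (GUE) has $V(x)=x^2$. For large $N$ its spectrum fills $[-2,2]$, with spacings of order $N^{-2/3}$ near the two ends.

Write $|n\rangle$ for the eigenvector belonging to $\lambda_n$, and replace $H$ by $H+\gamma W$ with $W$ Hermitian and deterministic. The coefficient of $\gamma^2$ in the $m$-th eigenvalue is the \emph{level curvature}
\begin{equation}\label{curv}
C_m=\sum_{n\ne m}\frac{|\langle n|W|m\rangle|^2}{\lambda_m-\lambda_n}.
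\end{equation}
Its distribution in the bulk of the Gaussian ensembles was proposed by Zakrzewski and Delande \cite{ZD}, and derived by von Oppen \cite{vO} and by Fyodorov and Sommers \cite{FS}; see the review \cite{Z}. Fyodorov \cite{F} obtained its counterpart at the soft edge of the GUE, an explicit expression in Airy functions. We know of no other derivation of that expression. (A related quantity, the fidelity susceptibility, has recently been treated at the edge in \cite{TM}.)

The derivation in \cite{F} first replaces the eigenvectors by independent Gaussian vectors, a step described there as conjectural. The characteristic function of the curvature becomes an average of $\det^3/\det$, which the formulae of \cite{StrF} express through orthogonal polynomials and their Cauchy transforms. Both are expanded at the edge beyond the leading order, because the leading terms cancel. The limiting characteristic function is then inverted.

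We find the density \emph{before} taking any limit. The characteristic function in question is the mean of a product $\prod_n f(\lambda_n)$, and this product is a value of the polynomial that interpolates $f$ at the eigenvalues. Interpolation is linear in $f$, so the law is a signed mixture of exponential laws. Interpolation is exact on polynomials, and this determines the mixing measure. The edge limit then requires only the leading asymptotics of one Hermite polynomial and its derivatives. The result is the Theorem of Section~\ref{sec:edge}. It gives Fyodorov's law at every fixed edge coordinate, for the true eigenvectors, under a mild fourth-moment condition on the traceless part of $W$.

The limit law is Fyodorov's, and the tools also have precedents. Partial fractions were used to average ratios of characteristic polynomials by Desrosiers and Forrester \cite[Proposition~1]{DF}; see also \cite{BDS}. Identity (\ref{mean}) below is an instance of the theorem of Ermakov and Zolotukhin \cite{EZ} that interpolation at determinantal nodes is on average an orthogonal projection; see \cite{KL}. The function (\ref{beta}) is familiar from spiked ensembles \cite{BBP}. Our contribution is to combine these ideas into a direct calculation of the curvature density. No result of these papers is assumed.

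Section~2 contains the finite-$N$ formulae. Section~3 proves the Theorem and then recovers three limiting forms found in \cite{F}. The Appendix proves the Hermite asymptotics.

\section{Level curvatures in invariant ensembles: finite $N$}

\subsection{Averaging over the eigenvectors}

The spectrally averaged curvature distribution at a point $\mu$ is
\[
\E\sum_m\delta(C-C_m)\,\delta(\mu-\lambda_m)\Big/\E\sum_m\delta(\mu-\lambda_m).
\]
By the symmetry of (\ref{jpd}), this is the law of $C=C_N$ when $\lambda_N=\mu$ and the other eigenvalues have density proportional to
\begin{equation}\label{palm}
\Delta(\lambda_1,\dots,\lambda_{N-1})^2\prod_{n<N}(\lambda_n-\mu)^2w(\lambda_n),
\end{equation}
with $U$ still Haar distributed and independent of them. We use this measure from now on. Let $e_1,\dots,e_{N-1}$ be exponential variables of mean one, independent of each other and of $H$, and put
\begin{equation}\label{S}
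S=\frac1N\sum_{n<N}\frac{e_n}{\mu-\lambda_n}.
\end{equation}
Up to scale, $S$ is the variable studied in \cite{F}. To compare it with $C$, let $W_0=W-N^{-1}(\Tr W)\mathbf 1$, assume $W_0\ne0$, and set
\begin{equation}\label{yq}
y=\frac1N\Tr W_0^2,\qquad q=\frac{1}{Ny^2}\Tr W_0^4\ \ge 1 .
\end{equation}

\begin{lemma}\label{lem:vec}
$C/y$ has the same law as $\Theta S$, where the random factor $\Theta$ satisfies $\Theta-1=O(\sqrt{q/N})$ in probability.
\end{lemma}

\begin{proof}
A multiple of the identity does not contribute to (\ref{curv}), so let $W=W_0$. Let $|m\rangle$ be the eigenvector belonging to $\mu$. Given $|m\rangle$, the other eigenvectors form a Haar basis of its orthogonal complement. Hence $(\langle n|W|m\rangle)_{n<N}$ is uniform on the sphere in $\mathbb C^{N-1}$ of squared radius
\[
Y=\langle m|W^2|m\rangle-\langle m|W|m\rangle^2 .
\]
A normalized complex Gaussian vector is uniform on the unit sphere. We may therefore replace $|\langle n|W|m\rangle|^2$ by $Ye_n/\Gamma$, where $\Gamma=\sum_n e_n$, and take $\Theta=(Y/y)(N/\Gamma)$.

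The mean and variance of $\Gamma$ are both $N-1$. For Hermitian $A$, the variable $\langle m|A|m\rangle$ has mean $\Tr A/N$ and second moment $[(\Tr A)^2+\Tr A^2]/[N(N+1)]$, so its variance is at most $\Tr A^2/N^2$. Taking $A=W^2$ and $A=W$ gives $\E|Y/y-1|\le\sqrt{q/N}+1/N$.
\end{proof}

\subsection{The density in terms of orthogonal polynomials}

Let $\pi_j$ be the monic orthogonal polynomials for $w$, with squared norms $h_j$. The Christoffel--Darboux kernel
\begin{equation}\label{CD}
K(x,\mu)=\sum_{j<N}\frac{\pi_j(x)\pi_j(\mu)}{h_j}
=\frac{\pi_N(x)\pi_{N-1}(\mu)-\pi_{N-1}(x)\pi_N(\mu)}{h_{N-1}\,(x-\mu)}
\end{equation}
reproduces polynomials of degree less than $N$. For any smooth symmetric kernel $k$ that is positive on the diagonal, define
\begin{equation}\label{G}
\G[k](x,\mu)=-(x-\mu)^2(\partial_\mu-\sigma_k)\,k(x,\mu),\qquad
\sigma_k=\frac12\frac{d}{d\mu}\ln k(\mu,\mu).
\end{equation}
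The product rule gives, for any smooth $g>0$,
\begin{align}
\G[g(x)g(\mu)k]&=g(x)g(\mu)\,\G[k],\label{gauge}\\
\G[k]&=-L+(\mu-x)(\partial_\mu-\sigma_k)L,\qquad L=(x-\mu)k.\label{GL}
\end{align}

\begin{proposition}\label{prop}
The variable $S$ has a density, which for $s>0$ equals
\begin{equation}\label{exact}
N\int_{-\infty}^{\mu}e^{-Ns(\mu-x)}\,\G[K](x,\mu)\,w(x)\,dx .
\end{equation}
For $s<0$ one replaces $\int_{-\infty}^\mu$ by $-\int_\mu^\infty$.
\end{proposition}

\begin{proof}
The polynomial of degree at most $N-2$ that agrees with a function $f$ at $\lambda_1,\dots,\lambda_{N-1}$ takes at $\mu$ the value
\[
\mathcal I f=\sum_{n<N}\ell_n f(\lambda_n),\qquad
\ell_n=\prod_{j<N,\ j\ne n}\frac{\mu-\lambda_j}{\lambda_n-\lambda_j}.
\]
We first compute its mean. All terms contribute equally, and
\[
\ell_1\,\Delta(\lambda_1,\dots,\lambda_{N-1})^2
=\Delta(\mu,\lambda_2,\dots,\lambda_{N-1})\,\Delta(\lambda_1,\lambda_2,\dots,\lambda_{N-1})
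\]
is a polynomial of degree at most $N-2$ in $\lambda_1$. Integrating out the other variables in (\ref{palm}), we find for every $f$ of polynomial growth
\begin{equation}\label{mean}
\E\,\mathcal I f=\int f(x)\,(x-\mu)\,r(x)\,w(x)\,dx ,
\end{equation}
where $r$ is a polynomial independent of $f$, with $\deg r<N$ and $r(\mu)=0$.

To identify $r$, fix $x'$ and take $f(x)=[K(x',x)-K(x',\mu)]/(x-\mu)$. This is a polynomial of degree at most $N-2$, so $\mathcal If=f(\mu)$. By the reproducing property, (\ref{mean}) reads
\[
\partial_\mu K(x',\mu)=r(x')-K(x',\mu)\int rw\,dx .
\]
Setting $x'=\mu$ shows that $\int rw\,dx=-\sigma_K$. Therefore
\begin{equation}\label{r}
r(x)=(\partial_\mu-\sigma_K)K(x,\mu).
\end{equation}

Now let $\omega\ne0$ be real, put $z=\mu+i\omega/N$, and take
\[
f(x)=\E\exp\Big(-\frac{i\omega\,e_1}{N(\mu-x)}\Big)=\frac{\mu-x}{z-x}.
\]
Partial fractions in $z$ give $\prod_{n<N}f(\lambda_n)=\mathcal If$, so (\ref{mean}) equals $\E e^{-i\omega S}$. A finite signed measure is determined by its Fourier transform. Hence the law of $S$ is the mixture of the laws of $e_1/[N(\mu-x)]$ with respect to $(x-\mu)r(x)w(x)\,dx$. These laws have densities $N|\mu-x|\,e^{-Ns(\mu-x)}$ on the half-lines $s(\mu-x)>0$, and (\ref{r}) completes the proof.
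\end{proof}

\noindent{\bf Note.} The general formula that closes Section~3.1 of \cite{F} follows at once, although we shall not need it. Take $k=K$ in (\ref{GL}) and let $F(\mu,z)=\int L(x,\mu)\,w(x)\,dx/(x-z)$. Since $\int Lw\,dx=0$ for every $\mu$,
\[
\E e^{-i\omega S}=\int\frac{\G[K](x,\mu)}{z-x}\,w(x)\,dx=F+(z-\mu)(\partial_\mu-\sigma_K)F,
\]
with the derivative taken at fixed $z$.

\section{Curvature distribution for the GUE}

\subsection{The soft edge}\label{sec:edge}

From now on $w(x)=e^{-Nx^2/2}$. Airy functions written without an argument are evaluated at $\zeta$. Put
\[
\rho(\zeta)=(\Ai')^2-\Ai\,\Ai''=\int_\zeta^\infty\Ai(u)^2\,du>0,\qquad
\sigma=\frac{\rho'(\zeta)}{2\rho(\zeta)},
\]
and define
\begin{align}
\beta(c,\zeta)&=e^{c^3/3-c\zeta}-\int_0^\infty e^{ct}\Ai(\zeta+t)\,dt,\label{beta}\\
\nu(c,\zeta)&=c\,\Ai'+\Ai''-\sigma\,(c\,\Ai+\Ai').\label{nu}
\end{align}

\begin{theorem}
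Fix $\zeta\in\mathbb R$, let $\mu=2+\zeta N^{-2/3}$, and let $N\to\infty$. The function
\begin{equation}\label{P}
\cP(c,\zeta)=\Ai^2-(c\,\Ai+\Ai')\,\beta(c,\zeta)-\frac{\partial}{\partial c}\big[\beta(c,\zeta)\,\nu(c,\zeta)\big]
\end{equation}
is a probability density in $c$, and the density of $N^{1/3}(S-1)$ converges to it pointwise and in $L^1$. If the perturbations $W$ satisfy $y>0$ and $q=o(N^{1/3})$, then the scaled curvature $N^{1/3}(C/y-1)$ converges in distribution to the law with density (\ref{P}).
\end{theorem}

\begin{proof}
Write $\eps=N^{-1/3}$, $x=2+\eps^2u$ and $g(u)=e^{u/\eps+\eps u^2/2}$. Define $\phi_N$, a polynomial times a Gaussian, by
\begin{equation}\label{phi}
\pi_N(x)=\sqrt{2\pi}\,N^{1/6}e^{N/2}\,g(u)\,\phi_N(u).
\end{equation}
The Appendix proves the following three facts:
\begin{align}
&E_N(c):=\int_{\mathbb R} e^{cu}\phi_N(u)\,du\to e^{c^3/3}\quad\text{locally uniformly in }c\in\mathbb C;\label{H1}\\
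&\phi_N^{(j)}(u)\to\Ai^{(j)}(u)\quad\text{for all }j\ge0,\ u\in\mathbb R;\label{H2}\\
&\sup_{N}\,\sup_{u\in\mathbb R}\,e^{\alpha u}|\phi_N(u)|<\infty\quad\text{for every }\alpha>0.\label{H3}
\end{align}
For $c>0$, dominated convergence (with $\alpha=c/2$ and $\alpha=2c$) gives the classical identity $\int_{\mathbb R}e^{cu}\Ai(u)\,du=e^{c^3/3}$. Consequently
\begin{equation}\label{beta+}
\beta(c,\zeta)=\int_0^\infty e^{-ct}\Ai(\zeta-t)\,dt\qquad(c>0).
\end{equation}

\medskip\noindent\emph{Step 1: change of variables.}
Insert (\ref{phi}) and $\pi_{N-1}=\pi_N'/N$ in (\ref{CD}). This gives $K(x,\mu)=2\pi e^Nh_{N-1}^{-1}\eps^{-2}g(u)g(\zeta)\,k_N(u,\zeta)$, where
\begin{equation}\label{kN}
k_N(u,\zeta)=\frac{\phi_N(u)\phi_N'(\zeta)-\phi_N'(u)\phi_N(\zeta)}{u-\zeta}-\eps\,\phi_N(u)\phi_N(\zeta).
\end{equation}
Passing from $(x,\mu)$ to $(u,\zeta)$ in (\ref{G}) produces a factor $\eps^2$, and $w(x)=e^{-2N-u/\eps}/g(u)$. With $t=\zeta-u$, rule (\ref{gauge}) therefore yields
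\[
\G[K](x,\mu)\,w(x)=a_N\,e^{t/\eps}\,\G[k_N](u,\zeta),\qquad
a_N=\frac{2\pi e^{-N}}{h_{N-1}}\,e^{\eps\zeta^2/2}.
\]
Here $h_{N-1}=N!\,N^{-N}\sqrt{2\pi/N}$, so $a_N\to1$ by Stirling's formula. For $s=1+\eps c$ we have $Ns(\mu-x)=t/\eps+ct$. By Proposition~\ref{prop}, the density of $N^{1/3}(S-1)$ is exactly
\begin{equation}\label{pN}
p_N(c)=a_N\int_0^\infty e^{-ct}\,\G[k_N](\zeta-t,\zeta)\,dt\qquad(c>-N^{1/3}).
\end{equation}

\medskip\noindent\emph{Step 2: the limit.}
On the diagonal $k_N=(\phi_N')^2-\phi_N\phi_N''-\eps\phi_N^2$, so $\sigma_{k_N}\to\sigma$ by (\ref{H2}). Equations (\ref{GL}) and (\ref{kN}) give
\[
\G[k_N](\zeta-t,\zeta)=A_N(t)\,\phi_N(\zeta-t)+B_N(t)\,\phi_N'(\zeta-t),
\]
where $A_N,B_N$ are polynomials of degree at most two. By (\ref{H2}) their coefficients converge to those of
\begin{equation}\label{AB}
A(t)=-\Ai'+t\,(\Ai''-\sigma\Ai'),\qquad B(t)=\Ai-t\,(\Ai'-\sigma\Ai).
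\end{equation}
Only one integral has to be controlled:
\[
\beta_N(c):=\int_0^\infty e^{-ct}\phi_N(\zeta-t)\,dt
=e^{-c\zeta}E_N(c)-\int_0^\infty e^{ct}\phi_N(\zeta+t)\,dt .
\]
By (\ref{H1})--(\ref{H3}) and dominated convergence, $\beta_N\to\beta(\cdot,\zeta)$ locally uniformly in $\mathbb C$. These functions are entire, so their derivatives converge too. In (\ref{pN}) a factor $t$ acts as $-\partial_c$, and integration by parts shows that $\phi_N'(\zeta-t)$ has Laplace transform $\phi_N(\zeta)-c\beta_N(c)$. Hence, for every real $c$,
\begin{equation}\label{lim}
p_N(c)\to A(-\partial_c)\,\beta+B(-\partial_c)\,(\Ai-c\beta).
\end{equation}
The right-hand side equals
\[
\Ai^2-(c\,\Ai+\Ai')\beta-\partial_c\big[(\Ai''-\sigma\Ai')\beta+(\Ai'-\sigma\Ai)\,c\beta\big],
\]
which is (\ref{P}). In particular $\cP\ge0$.

\medskip\noindent\emph{Step 3: no mass is lost.}
Let primes on $\beta$ refer to its second argument. From (\ref{beta}), the Airy equation gives $\partial_c\beta=\beta''-\zeta\beta$, and integration by parts gives $\beta'=\Ai-c\beta$. Thus $J(c)=\int_\zeta^\infty\beta(c,u)\Ai(u)\,du$ satisfies
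\[
\frac{dJ}{dc}=\int_\zeta^\infty\big[\beta''(c,u)\Ai(u)-\beta(c,u)\Ai''(u)\big]du
=(c\,\Ai+\Ai')\beta-\Ai^2 ,
\]
so that $\cP=-\partial_c(J+\beta\nu)$.

The Airy function is bounded. Hence (\ref{beta+}) and (\ref{beta}) show that $c\beta\to\Ai$ as $c\to+\infty$ and as $c\to-\infty$, respectively. Since $\nu$ is affine in $c$, the product $\beta\nu$ has the same finite limit at both ends. The same two formulae give $J(+\infty)=0$ and
\[
J(c)=\int_\zeta^\infty e^{c^3/3-cu}\Ai(u)\,du+O(1/|c|)\qquad(c\to-\infty).
\]
Over the whole line this integral would equal $1$, and the missing part is $O(e^{c^3/3-c\zeta})$. So $J(-\infty)=1$ and $\int\cP\,dc=1$. Scheff\'e's lemma now gives $p_N\to\cP$ in $L^1$.

Finally, by Lemma~\ref{lem:vec}, $N^{1/3}(C/y-1)$ has the law of
\[
\Theta\,N^{1/3}(S-1)+N^{1/3}(\Theta-1).
\]
If $q=o(N^{1/3})$, the last term tends to zero in probability, and Slutsky's lemma finishes the proof.
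\end{proof}

\noindent{\bf Note.} Expression (\ref{P}) is the sum $\cP^{(I)}+\cP^{(II)}$ of \cite[Section~3.2]{F}. There $\beta$ is written, for $c\ne0$, as $c\gamma-\partial_\zeta\gamma+\mathbf 1_{c<0}\,e^{c^3/3-c\zeta}$, with
\[
\gamma(c,\zeta)=\frac1\pi\int_0^\infty\frac{\cos(\tau\zeta+\tau^3/3)}{c^2+\tau^2}\,d\tau
=\frac1{2|c|}\int_{\mathbb R}e^{-|ct|}\Ai(\zeta-t)\,dt .
\]
The second equality is the convolution theorem. It gives
\[
c\gamma-\partial_\zeta\gamma=\frac12\int_{\mathbb R}(\sgn c+\sgn t)\,e^{-|ct|}\Ai(\zeta-t)\,dt,
\]
so the definition in \cite{F} reduces to (\ref{beta+}) for $c>0$ and to (\ref{beta}) for $c<0$.

The scale used in \cite{F} is $N^{-1}\Tr W^2$, which equals $y$ for traceless $W$. In general the trace must be removed as in (\ref{yq}), because adding a multiple of $\mathbf 1$ to $W$ leaves every curvature unchanged. With this correction, the generic perturbations of \cite{F}, which have bounded norm and scale of order one, satisfy $q=O(1)$.

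\subsection{Limiting cases}

We indicate how three asymptotic forms found in \cite{F} follow from (\ref{lim}). Put $G(t)=A(t)\Ai(\zeta-t)+B(t)\Ai'(\zeta-t)$, a function of polynomial growth. Since $\Ai-c\beta=\beta'$, inserting (\ref{beta+}) or (\ref{beta}) in (\ref{lim}) gives
\begin{align}
\cP(c,\zeta)&=\int_0^\infty e^{-ct}G(t)\,dt&&(c>0),\label{P+}\\
\cP(c,\zeta)&=Q(c)\,e^{c^3/3-c\zeta}-\int_0^\infty e^{ct}G(-t)\,dt&&(c\in\mathbb R),\label{P-}
\end{align}
where $Q=-(c\,\Ai+\Ai')-(c^2-\zeta)\nu-\partial_c\nu$. The Airy asymptotics used below are in \cite[\S9.7]{DLMF}.

\subsubsection{Large curvatures}
Taylor expansion with the Airy equation gives $G(t)=\cP_4\,t^3/6+O(t^4)$, where $\cP_4=3\sigma\Ai^2-2\zeta\rho-4\,\Ai\,\Ai'$. By Watson's lemma, for fixed $\zeta$,
\[
\cP(c,\zeta)=\cP_4\,c^{-4}+O(|c|^{-5})\qquad(c\to\pm\infty).
\]

\subsubsection{Inside the spectrum: $\zeta\to-\infty$}
Let $\zeta=-\kappa^2$ with $\kappa\to+\infty$. For $v\to+\infty$ and $\theta=\frac23v^{3/2}-\frac\pi4$,
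\[
\sqrt\pi\,\Ai(-v)=v^{-1/4}(\cos\theta+o(1)),\qquad
\sqrt\pi\,\Ai'(-v)=v^{1/4}(\sin\theta+o(1)).
\]
Hence $\sigma=O(\kappa^{-2})$ and $G(\tau/\kappa)\to(\sin\tau-\tau\cos\tau)/\pi$. The global bounds $\Ai(u)=O((1+|u|)^{-1/4})$ and $\Ai'(u)=O((1+|u|)^{1/4})$ give $G(\tau/\kappa)=O(1+\tau^2)$ uniformly in large $\kappa$. Put $c=\kappa\eta$ with $\eta\ne0$ fixed. For $\eta<0$ the first term of (\ref{P-}) is exponentially small. For either sign, dominated convergence gives the Zakrzewski--Delande form
\[
\kappa\,\cP(\kappa\eta,-\kappa^2)\to\frac1\pi\int_0^\infty e^{-|\eta|\tau}(\sin\tau-\tau\cos\tau)\,d\tau=\frac{2}{\pi(1+\eta^2)^2}.
\]

\subsubsection{Outside the spectrum: $\zeta\to+\infty$}
Now $\Ai\sim e^{-\frac23\zeta^{3/2}}/(2\sqrt\pi\,\zeta^{1/4})$, and both $\Ai'/\Ai$ and $\sigma$ equal $-\sqrt\zeta+O(1/\zeta)$. Put $c=-\sqrt\zeta+(4\zeta)^{-1/4}\eta$ with $\eta$ fixed. Then $\nu$ and $\partial_c\nu$ are $O(\Ai/\sqrt\zeta)$, and $c^2-\zeta=O(\zeta^{1/4})$, so $Q\sim2\sqrt\zeta\,\Ai$. Moreover $c^3/3-c\zeta=\frac23\zeta^{3/2}-\eta^2/2+o(1)$, and the integral in (\ref{P-}) is exponentially small. Therefore
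\[
(4\zeta)^{-1/4}\,\cP(c,\zeta)\to\frac{1}{\sqrt{2\pi}}\,e^{-\eta^2/2}.
\]

\section*{Appendix: Edge asymptotics of the Hermite polynomial}

We prove (\ref{H1})--(\ref{H3}), a form of the classical Plancherel--Rotach asymptotics, by the usual integral representation. Rodrigues' formula $\pi_Nw=(-N)^{-N}w^{(N)}$ and $N$ integrations by parts give
\[
\int_{\mathbb R}e^{NZx}\pi_N(x)w(x)\,dx=\sqrt{2\pi/N}\;Z^Ne^{NZ^2/2}\qquad(Z\in\mathbb C).
\]
By (\ref{phi}), $\pi_N(x)w(x)=\sqrt{2\pi}\,N^{1/6}e^{-3N/2-u/\eps}\phi_N(u)$. Taking $Z=1+\eps c$, we obtain
\[
E_N(c)=\Big[(1+\eps c)\,e^{-\eps c+\eps^2c^2/2}\Big]^N .
\]
Since $N\eps^3=1$, expanding the logarithm proves (\ref{H1}).

Fix $\alpha>0$. For real $\tau$, the inequalities $1+a\le e^a$ and $\eps\le1$ give
\[
\frac{|E_N(\alpha+i\tau)|}{E_N(\alpha)}
=\Big(1+\frac{\eps^2\tau^2}{(1+\eps\alpha)^2}\Big)^{N/2}e^{-\frac{\tau^2}{2\eps}}
\le e^{-\frac{\tau^2}{2\eps}\left(1-\frac1{1+\eps\alpha}\right)}
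\le e^{-\frac{\alpha\tau^2}{2+2\alpha}},
\]
and $E_N(\alpha)$ is bounded in $N$ by (\ref{H1}). Inverting the Laplace transform,
\[
\phi_N^{(j)}(u)=\frac1{2\pi i}\int_{\operatorname{Re}c=\alpha}(-c)^jE_N(c)\,e^{-cu}\,dc .
\]
The Gaussian bound gives (\ref{H3}) at once. It also permits dominated convergence, which proves (\ref{H2}) because $\Ai(u)=\frac1{2\pi i}\int_{\operatorname{Re}c=\alpha}e^{c^3/3-cu}\,dc$.

\end{document}
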